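# The Optimal Rank-k Kernel Map for Classification: A Balanced Linearization Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank linearization replaces a kernel SVM by a linear SVM on a few features, usually approximations of the top eigenvectors of the kernel matrix. Those eigenvectors are optimal for reconstructing the matrix. We determine, up to absolute constants, the features that are optimal for classification. For every kernel matrix, norm bound and concave link function, we compute a label-free map with $O(k)$ features. Its worst-case excess risk is within a constant factor of that of the best family of classifiers of VC dimension $k$, linear or not. The map consists of the top eigenvectors of a diagonally reweighted kernel matrix, and it is found by polylogarithmically many eigendecompositions. Without reweighting, the top eigenvectors can lose a factor of order $\sqrt{n/k}$ on $n$ points. For the linear link we also determine the minimax excess risk with a given number of labels and features, with no assumption on eigenvalues or eigenvectors.

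## 1 Introduction

A kernel SVM trained on noisy data keeps a large share of its training set, so limited resources force the use of a smaller model. The candidates include reduced sets of basis functions (Lee and Mangasarian, 2001; Wu et al., 2006), random features (Rahimi and Recht, 2007) and combinations of hyperplanes (Wang et al., 2011). Zhang et al. (2012) proposed the low-rank linearized SVM (LLSVM). They take the top $k$ eigenvectors of the kernel matrix as the optimal kernel map, approximate this *eigenmap* by the Nyström method, and train a linear SVM. Their experiments show a favourable balance between the size of the model and what it can represent.

This raises two questions. Which $k$ features are really best for classifying a given data set? And how much is lost by insisting on a linear model whose features are chosen before the labels are seen?

Later work bounds the loss from above by eigenvalues (Bach, 2017; Sun et al., 2018; Della Vecchia et al., 2024). The lower bounds we know of concern squared error or specially constructed problems (Cesa-Bianchi et al., 2015; Bach, 2017; Kamath et al., 2020). They do not say what is achievable in classification on the data at hand.

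We answer both questions for every kernel matrix.

- **Linearization loses only constant factors.** A reweighted eigenmap with $O(k)$ features matches, up to a constant, every family of classifiers of VC dimension $k$ (Theorem 1). This holds at every norm, from very noisy to nearly separable labels.
- **The price of labels is determined too.** For the linear link, the minimax excess risk is of the order of a model-size term plus the value of an explicit convex program (Theorem 2).
- **The same construction is optimal for the SVM objective**, in comparison with all kernel matrices of rank $k$ (Proposition 3).

Section 2 sets up the comparison and gives a general lower bound. Section 3 states the main theorems and the algorithm. Section 4 relates them to earlier work, Section 5 gives examples, and Section 6 concludes.

## 2 Comparing a Linearization with Arbitrary Classifiers

Let $K$ be the kernel matrix of $n$ points, with $K_{ii}\le1$ and rank $r\ge 1$. Write $K_{ij}=\langle\psi_i,\psi_j\rangle$ with $\psi_i\in\mathbb R^r$. A decision function is a vector $f\in\mathbb R^r$, with values $f_i=\langle f,\psi_i\rangle$ and RKHS norm $\|f\|$. We set $\operatorname{sign}(0)=1$.

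Fix a norm bound $R>0$ and a *link* $\varphi:[0,\infty)\to[0,\infty)$. We assume that $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $0<\varphi(t)\le t$ for $t>0$. Then $\varphi$ is 1-Lipschitz, $\varphi(t)/t$ is nonincreasing, and

$$\varphi(ct)\ge\min(c,1)\,\varphi(t),\qquad \varphi(t)\le\varphi(\tau)\,(1+t^2/\tau^2)\qquad(c,t\ge0,\ \tau>0).\tag{1}$$

The error of a classifier $h\in\{\pm1\}^n$ relative to $f$ is

$$\operatorname{err}(h,f)=\frac1n\sum_i\varphi\big((-h_if_i)_+\big).$$

If the labels have means $\operatorname{sign}(f_i)\varphi(|f_i|)$, this is exactly the misclassification rate of $h$ minus the Bayes rate. Three links are of particular interest.

- $\varphi(t)=\tanh(t/2)$ gives the kernel logistic model.
- $\varphi(t)=\min(t,1)$ makes labels noisy inside the SVM margin and deterministic outside it.
- $\varphi(t)=t$, with $R\le1$, says that the regression function lies in the RKHS.

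Our benchmark is the best worst-case error of any model of capacity $k$:

$$\mathrm{OPT}_k=\inf_{\mathcal H}\ \max_{\|f\|\le R}\ \mathbb E\min_{h\in\mathcal H}\operatorname{err}(h,f).$$

Here $\mathcal H\subseteq\{\pm1\}^n$ ranges over possibly random families of VC dimension at most $k$. The family may be tailored to $K$, $R$ and $\varphi$, and its member $h$ may depend on $f$ in any way. This covers homogeneous linear classifiers on any $k$ features, and all models that can be stored in $k$ bits.

A low-rank linearization is an orthogonal projector $Q$ on $\mathbb R^r$, with features $Q\psi_i$. Define

$$\operatorname{width}(Q)=\max_{\|f\|\le R}\frac1n\sum_i\varphi\big(|(f-Qf)_i|\big).$$

The linear classifier $h_i=\operatorname{sign}((Qf)_i)$ satisfies $(-h_if_i)_+\le|(f-Qf)_i|$. Hence $\operatorname{err}(h,f)\le\operatorname{width}(Q)$.

Width asks one linear map to reproduce the values of $f$, whereas $\mathrm{OPT}_k$ asks an arbitrary model to reproduce only signs. To compare them we need a lower bound on $\mathrm{OPT}_k$.

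**Proposition 1.** *Let $\Pi\succeq0$ with $\operatorname{tr}\Pi\le R^2$. Put $\sigma_i^2=\psi_i^\top\Pi\psi_i$, and $\theta_i=\Pi^{1/2}\psi_i/\sigma_i$ when $\sigma_i>0$. Suppose that $k\ge1$, and that a probability vector $p$ and numbers $B>0$, $M\ge1400k$ satisfy*

$$Bp_i\le\varphi(\sigma_i)/n\ \text{ for all } i,\qquad\sum_ip_i\theta_i\theta_i^\top\preceq I/M.$$

*Then $\mathrm{OPT}_k\ge B/60$.*

**Proof 1.** Let $g$ be a standard Gaussian vector and $f=\Pi^{1/2}g/2$. By Markov's inequality, $\|f\|\le R$ with probability at least $3/4$. By (1),

$$\operatorname{err}(h,f)\ge\frac B2S_h(g),\qquad S_h(g)=\sum_ip_i\min\big((-h_i\langle\theta_i,g\rangle)_+,1\big).$$

Each $\langle\theta_i,g\rangle$ is standard normal, so $\mathbb ES_h>0.3$. By Cauchy–Schwarz, $S_h$ is $M^{-1/2}$-Lipschitz. Gaussian concentration gives $\Pr(S_h\le0.2)\le e^{-M/200}\le e^{-7k}$.

Fix a family $\mathcal H$ of VC dimension at most $k$. By Haussler (1995), it has an $\varepsilon$-net of size at most $e(k+1)(2e/\varepsilon)^k$ for the distance $p\{i:h_i\ne h_i'\}$. For $\varepsilon=0.1$ this size is at most $e^{6k}$. Moreover, $|S_h-S_{h'}|$ is at most the distance between $h$ and $h'$.

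So with probability at least $3/4-e^{-k}>1/3$, we have $\|f\|\le R$ and $\operatorname{err}(h,f)\ge B/20$ for all $h\in\mathcal H$. The law of $f$ does not depend on $\mathcal H$, so averaging over a random $\mathcal H$ proves the claim. ∎

## 3 Optimal Low-rank Linearization

Give each point a scale $\tau_i>0$. The second inequality in (1) bounds the width by the mean of $\varphi(\tau_i)$ plus a weighted squared error, and a weighted eigendecomposition minimizes the latter. We choose the scales so that the same eigendecomposition also supplies the matrix $\Pi$ of Proposition 1. The two bounds then meet.

Put $k'=22400k$. We have not optimized constants. If $r\le k'$, the exact map $Q=I$ has width zero.

**Theorem 1.** *Let $K$, $R$, $\varphi$ and $k\ge1$ be arbitrary, with $r>k'$. Without using labels, Algorithm 1 finds a projector $Q$ of rank at most $k'$ and a number $\Delta>0$ such that*

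$$\operatorname{width}(Q)\le3\Delta\le5760\cdot\mathrm{OPT}_k.$$

*It uses $O(\log^4(nR/\Delta))$ eigendecompositions of matrices $D^{1/2}KD^{1/2}$ with $D$ diagonal. It also returns scales $\tau_i$ such that, for $\|f\|\le R$ and $e=f-Qf$,*

$$\frac1n\sum_i\varphi(\tau_i)\le\Delta,\qquad\frac1n\sum_i\frac{\varphi(\tau_i)}{\tau_i^2}\,e_i^2\le2\Delta.\tag{2}$$

Theorem 1 concerns what a model can represent. The next result adds the cost of learning it. Let $\Sigma=\frac1n\sum_i\psi_i\psi_i^\top$ and

$$\rho_m=\max_{\Pi\in\mathcal C}\frac1n\sum_i\sqrt{\psi_i^\top\Pi\psi_i},\qquad\mathcal C=\{\Pi:\ 0\preceq\Pi\preceq(m\Sigma)^{-1},\ \operatorname{tr}\Pi\le R^2\}.$$

**Theorem 2.** *Let $\varphi(t)=t$ and $R\le1$. A learner knows $K$ and receives $m$ independent pairs $(i,y)$, with $i$ uniform, $y\in\{\pm1\}$ and $\mathbb E[y\mid i]=f_i$.*

*(a) If its output $\hat h$ lies in a family of VC dimension at most $k$, chosen independently of these pairs, then*

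$$\sup_{\|f\|\le R}\mathbb E\operatorname{err}(\hat h,f)\ge\max(\mathrm{OPT}_k,\ \rho_m/200).$$

*(b) There is a learner whose output is a linear classifier on the at most $k'$ features above, with*

$$\sup_{\|f\|\le R}\mathbb E\operatorname{err}(\hat h,f)\le\sqrt2\,(1920\cdot\mathrm{OPT}_k+\rho_m).$$

Both theorems are proved in the appendix. Taking $k=n$ removes the restriction on the model. Thus $\rho_m$ is, up to absolute constants, the minimax excess risk for every kernel and every data set.

### 3.1 Algorithm and Implementation

Let $q=\lceil\log_2n\rceil+1$ and $\eta=1/(100q)$. The function $\chi(\lambda)=\lambda^q/(1+\lambda^q)$ is a smooth indicator of $\lambda>1$. For a target error $\Delta$ and scales $\tau_i$, define

$$a_i=\frac{R^2\varphi(\tau_i)}{n\Delta\tau_i^2},\qquad b_i=\frac{k'\varphi(\tau_i)}{n\Delta},\qquad\ell_i=\big[\chi(D^{1/2}KD^{1/2})\big]_{ii},\qquad N=\sum_i(\ell_i+b_i),\tag{3}$$

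where $D=\operatorname{diag}(a)$. The map $\tau_i\mapsto a_i$ is a decreasing bijection of $(0,\infty)$, so either variable determines the other.

The leverage $\ell_i$ is the share of the dimension that point $i$ consumes, and $b_i$ is its share of the error. The algorithm balances the two.

---

**Algorithm 1** Balanced linearization.

**Training Stage**

Input: $K$, $R$, $\varphi$, $k$, and labels (used only in step 7).

1. Set $\Delta=\varphi(R)$. Store the empty map and the scales $\tau_i=R$.
2. Choose equal working scales with $\varphi(\tau_i)=\Delta/16$. Call their common weight $a_0$.
3. Compute the quantities (3).
4. If $N\le k'/2$, let $(U,\Lambda)$ be the eigenpairs of $D^{1/2}KD^{1/2}$ with eigenvalue above 1. Store the scales and $T=D^{1/2}U\Lambda^{-1/2}$, halve $\Delta$, and go to 2.
5. Otherwise, if $\sum_i\min(\ell_i,b_i)\ge N/8$, go to 7.
6. Otherwise, multiply $a_i$ by $e^{-\eta}$ if $\ell_i>b_i$, and by $e^{\eta}$ if $\ell_i<b_i$ and $a_i<a_0$. Go to 3.
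7. Train a linear model $\hat w$ on the rows of $KT$, using the stored $T$.

**Prediction Stage**

Compute the kernel matrix $K_e$ between test and training points, and output $\operatorname{sign}(K_eT\hat w)$.

---

The rows of $KT$ are the coordinates of $Q\psi_i$, where $Q$ projects onto the eigenvectors of $A=\sum_ia_i\psi_i\psi_i^\top$ with eigenvalue above 1.

Step 7 can be an ordinary linear SVM. Take $\varphi(t)=\min(t,1)$ and omit the points with $\tau_i>1$. By (2), there are at most $\Delta n$ of them. On the others $\varphi(\tau_i)=\tau_i$ and $|e_i|\le\tau_i+e_i^2/\tau_i$, so these $|e_i|$ sum to at most $3\Delta n$. Therefore, whenever the kernel SVM with parameter $C$ has a solution of norm at most $R$, the linear SVM has an objective at most $3Cn\Delta$ larger.

For large data, the map can be computed on a subsample and still compete on the whole distribution. Define $\operatorname{width}_\mu$ and $\mathrm{OPT}_k(\mu)$ by replacing averages with expectations under $\mu$ and letting $f$ range over the RKHS ball. We make the usual measurability assumptions.

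**Proposition 2.** *If the $n$ points are drawn independently from $\mu$ and the kernel is bounded by 1, then*

$$\mathbb E\operatorname{width}_\mu(Q)\le5760\cdot\mathrm{OPT}_k(\mu)+O\big((R+\varphi(R)\sqrt k)/\sqrt n\big).$$

**Proof 2.** By symmetrization and contraction (Bartlett and Mendelson, 2002), the sample means of $\varphi(|g|)$ over $\|g\|\le R$ have expected uniform deviation $O(R/\sqrt n)$. This class includes every $g=f-Qf$, which controls the width.

For the benchmark, write

$$\varphi((-hf)_+)=\min\big(\varphi(f_-),\varphi(R)\mathbf 1_{h=1}\big)+\min\big(\varphi(f_+),\varphi(R)\mathbf 1_{h=-1}\big).$$

The Rademacher complexity of a pointwise minimum of two classes is at most the sum of their complexities. That of a VC class is $O(\sqrt{k/n})$. So the expected sample value of $\mathrm{OPT}_k$ exceeds $\mathrm{OPT}_k(\mu)$ by at most the stated order. Now apply Theorem 1. ∎

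## 4 Connections with Other Work

### 4.1 Nyström Related Methods

Cortes et al. (2010) and Zhang et al. (2012) bound the change in an SVM by the spectral or Frobenius error of the kernel matrix. We can measure the change in its objective directly.

Let $P(K,y,C)$ be the optimal SVM objective, with any bias absorbed in the kernel. We allow $y\in\{0,\pm1\}^n$, where $0$ marks a point outside the training set. For a positive semidefinite $K'$, put

$$\operatorname{gap}(K')=\sup_{y,\,C>0}\frac{|P(K',y,C)-P(K,y,C)|}{(Cn)^2}.$$

**Proposition 3.** *Take $\varphi(t)=t$ and $R=1$, and let $\widetilde K$ be the Gram matrix of the balanced features. Then $\operatorname{gap}(\widetilde K)\le c\cdot\operatorname{gap}(K')$ for every $K'$ of rank at most $k$, where $c$ is an absolute constant.*

**Proof 3.** The dual form of the SVM is

$$P(K,y,C)=\max_{0\le\alpha_i\le C}\ \sum_i|y_i|\alpha_i-\tfrac12(\alpha\odot y)^\top K(\alpha\odot y).$$

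For $\|z\|_\infty\le C$ we have $0\le z^\top(K-\widetilde K)z=\|(I-Q)\sum_iz_i\psi_i\|^2\le(Cn\operatorname{width}(Q))^2$. Hence $\operatorname{gap}(\widetilde K)\le\operatorname{width}(Q)^2/2$.

Let $\gamma=\operatorname{gap}(K')$. For small $C$, the choice $\alpha_i=C$ is optimal for both $K$ and $K'$. So $|y^\top(K-K')y|\le2n^2\gamma$ for all $y$.

Apply this to $y=(u\pm v)/2$ for sign vectors $u,v$. It gives $u^\top(K-K')v\le4n^2\gamma$, which extends to $u,v\in[-1,1]^n$ by bilinearity. Thus $z^\top Kz\le4n^2\gamma$ whenever $K'z=0$ and $\|z\|_\infty\le1$.

By $\ell_1$–$\ell_\infty$ duality, the values of any $f$ with $\|f\|\le1$ lie within $\ell_1$ distance $2n\sqrt\gamma$ of the range of $K'$. The signs of vectors in that range have VC dimension at most $k$, so $\mathrm{OPT}_k\le2\sqrt\gamma$. Theorem 1 completes the proof. ∎

The weights also guide landmark selection. The proof of Theorem 1 uses only that the residual of the stored matrix $D^{1/2}KD^{1/2}$ has spectral norm at most 1. Ridge leverage sampling (Musco and Musco, 2017) applied to this matrix therefore gives the same error bound. It may need more than $k'$ landmarks.

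### 4.2 Reduced SVM

A reduced SVM may use the labels to choose its $k$ basis functions among the $n$ points. By Sauer's lemma, all such models together produce at most $(en/k)^{O(k)}$ sign vectors. Their VC dimension is therefore $O(k\log(en/k))$.

Theorem 1 matches them, up to a constant factor in error, with $O(k\log(en/k))$ label-free features. So in the worst case over $f$, supervised basis selection saves at most a logarithmic factor in dimension, on any data set. The same reasoning applies to multi-hyperplane machines and neural networks through their VC dimensions.

### 4.3 Widths and Change of Density

Reducing other norms to weighted squared error goes back to Maurey (1974) and Lewis (1978). Weights of the form $\varphi(\tau)/\tau^2$ appear in the sparsification work of Jambulapati et al. (2024), and Forster (2002) used a related normalization to bound sign-rank. We balance only the leading eigenspace, which is what yields matching bounds at every rank.

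Gordon et al. (1987) compare approximation and entropy numbers under type assumptions. Maiorov and Ratsaby (1999) bound the approximation of Sobolev balls by classes of given pseudo-dimension. Both concern function values in normed spaces. Theorem 1 treats signs, saturating links and arbitrary kernels, with uniform constants and an algorithm.

On the statistical side, Yang (1999) obtains minimax classification rates under entropy conditions. Sabato et al. (2013) characterize large-margin learning for a class of sub-Gaussian distributions. The upper bound in Theorem 2 uses the duality between linear estimators and Gaussian priors, as in Juditsky and Nemirovski (2018) and Pathak et al. (2024).

## 5 Examples

Both examples use $\varphi(t)=t$, $R=1$ and kernels with unit diagonal.

**The eigenmap can be far from optimal.** Take $k\le n/2$ orthonormal points. In an orthogonal plane, place two groups of $n'=(n-k)/2$ identical points $\psi_+$ and $\psi_-$, with $\langle\psi_+,\psi_-\rangle=1-1/(2n')$.

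The nonzero eigenvalues of $K$ are $2n'-1/2$, then $1$ repeated $k$ times, then $1/2$. Only the last eigenvector distinguishes the groups, so the rank-$k$ eigenmap gives them identical features.

The unit vector $f$ along $\psi_+-\psi_-$ has values $\pm1/(2\sqrt{n'})$ on the groups. Every classifier on the eigenmap features therefore has error at least $\sqrt{n'}/(2n)\ge1/(4\sqrt n)$. Projection onto the plane has rank two and width $\sqrt k/n$, which is smaller by a factor of at least $\sqrt{n/k}/4$.

**Eigenvalues do not determine the classification rate.** Let $p_j\propto j^{-3}$ for $j\le J$ be a probability vector, where $J\ge m^{1/4}$ is a power of two. We give two data sets with $\Sigma=\operatorname{diag}(p)$.

In the first, a fraction $p_j$ of the points equals the $j$th basis vector. Every $\Pi\in\mathcal C$ has $\Pi_{jj}\le1/(mp_j)$, so $\rho_m\le\sum_j\sqrt{p_j/m}=O(m^{-1/2})$.

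In the second, the points are $(\pm\sqrt{p_j})_j$, with signs running uniformly over the rows of a Hadamard matrix. Take $\Pi$ diagonal, with $\Pi_{jj}=1/(mp_j)$ for $j\le cm^{1/4}$ and zero otherwise. For a small constant $c$ this is feasible, and it gives $\rho_m=\Omega(m^{-3/8})$.

By Theorem 2, the two minimax risks differ polynomially although the spectra coincide.

## 6 Conclusion and Future Work

For every kernel matrix, a balanced eigenmap classifies as well as any model of comparable capacity, up to absolute constants in dimension and in worst-case excess risk. This justifies low-rank linearization as a strategy, and it identifies the map that a fast approximation should aim at.

Several questions remain open. We optimize the number of features, and we do not claim an optimal number of kernel evaluations per prediction. The guarantees are worst-case over a norm ball, so a particular target may admit a smaller model. Theorem 1 needs a concave link, which excludes costs that vanish inside the margin, and Theorem 2 covers only the linear link. The constants are large, and we have not tested the algorithm experimentally.

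## Appendix

**Proof 4 (Theorem 1).** The matrix $A=\sum_ia_i\psi_i\psi_i^\top$ is positive definite, and

$$\ell_i=a_i\psi_i^\top A^{-1}\chi(A)\psi_i,\qquad d:=\sum_i\ell_i=\operatorname{tr}\chi(A).$$

*Step 4 produces a good map.* Since $\chi>1/2$ on $(1,\infty)$, we have $\operatorname{rank}Q\le2d\le k'$. For $\|f\|\le R$ and $e=f-Qf$,

$$\frac1n\sum_i\varphi(\tau_i)=\frac\Delta{k'}\sum_ib_i\le\frac\Delta2,\qquad\frac1n\sum_i\frac{\varphi(\tau_i)}{\tau_i^2}e_i^2=\frac\Delta{R^2}\,e^\top Ae\le\Delta.$$

After $\Delta$ is halved, these are (2). The solution stored in step 1 also satisfies (2). By (1), the stored map always has width at most $3\Delta$.

The projectors of rank at most $k'<r$ form a compact set, on which the width is continuous and positive. So step 4 succeeds only finitely often.

*Step 5 produces a lower bound.* Here $N>k'/2$. Put $m_i=\min(\ell_i,b_i)$ and $M=\sum_im_i$, so that $M\ge N/8\ge1400k$. Set

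$$p_i=\frac{m_i}M,\qquad\Pi=\frac{R^2}{4N}A^{-1}\chi(A).$$

We have $\chi(\lambda)/\lambda\le2\chi(\lambda)$ for $\lambda\ge1/2$, and $\chi(\lambda)/\lambda\le2^{1-q}\le1/n$ otherwise. Hence $\operatorname{tr}\Pi\le R^2(2d+1)/(4N)\le R^2$.

In the notation of Proposition 1, $\sum_i\ell_i\theta_i\theta_i^\top=\chi(A)\preceq I$. Therefore $\sum_ip_i\theta_i\theta_i^\top\preceq I/M$.

Let $\beta=k'/(4N)<1$. By (3), $\sigma_i^2=\beta\tau_i^2\ell_i/b_i$. By (1),

$$\frac{\varphi(\sigma_i)}n\ge\frac{\varphi(\tau_i)}n\,\beta\min(1,\ell_i/b_i)=\frac{\Delta m_i}{4N}\ge\frac\Delta{32}\,p_i.$$

Proposition 1 gives $\mathrm{OPT}_k\ge\Delta/1920$.

*Step 6 decreases a potential.* Fix $\Delta$, and write $u_i=\ln a_i$, $u_0=\ln a_0$ and $b_i=b(u_i)$. The iterates satisfy $u_i\le u_0$.

The function $b$ is nonincreasing. The function $e^ub(u)$ is nondecreasing, since it is proportional to $(\varphi(\tau)/\tau)^2$. So $\ln b$ is 1-Lipschitz.

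With $\Gamma(\lambda)=q^{-1}\ln(1+\lambda^q)$, define

$$G(u)=\operatorname{tr}\Gamma(A)+\sum_i\int_{u_i}^{u_0}b(s)\,ds\ \ge0.$$

Let $\delta\in\{0,\pm\eta\}^n$ be the change in $u$. The test in step 5 failed, so $\sum_i|\ell_i-b_i|\ge3N/4$. The coordinates held at $u_0$ contribute at most $nb(u_0)=k'/16\le N/8$ to this sum. Therefore

$$\sum_i(\ell_i-b_i)\delta_i\le-5\eta N/8.\tag{4}$$

The integral terms of $G$ change by at most $-\sum_ib_i\delta_i+2\eta^2\sum_ib_i$.

For the trace term, let $Z$ be the change in $A$, let $A_t=A+tZ$, and let $F(t)=\operatorname{tr}\Gamma(A_t)$ for $t\in[0,1]$. Since $\Gamma'(\lambda)=\chi(\lambda)/\lambda$,

$$F'(0)=\sum_i\ell_i(e^{\delta_i}-1)\le\sum_i\ell_i\delta_i+\eta^2d.$$

The matrix $E=A_t^{-1/2}ZA_t^{-1/2}$ has norm at most $2\eta$. Work in an eigenbasis of $A_t$, with eigenvalues $\lambda_j$ and $\chi_j=\chi(\lambda_j)$. The Daleckii–Krein formula (Bhatia, 1997) gives

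$$F''(t)=\sum_{j,l}\frac{\Gamma'(\lambda_j)-\Gamma'(\lambda_l)}{\lambda_j-\lambda_l}Z_{jl}^2=\sum_{j,l}\frac{\lambda_l\chi_j-\lambda_j\chi_l}{\lambda_j-\lambda_l}E_{jl}^2,$$

with limits taken at equal eigenvalues.

For $\lambda_j\ge\lambda_l$, the last coefficient is at most $\lambda_l\chi'(\xi)$ for some $\xi\in[\lambda_l,\lambda_j]$. Since $\xi\chi'(\xi)\le q\chi(\xi)$, it is at most $q\chi_j$. Also $A_t\preceq e^\eta A$, so $\sum_j\chi_j\le e^{q\eta}d\le2d$. Hence

$$F''(t)\le2q\sum_j\chi_j(E^2)_{jj}\le16q\eta^2d.$$

Combining these estimates with (4),

$$G(u+\delta)-G(u)\le-5\eta N/8+9q\eta^2N\le-\eta N/2.\tag{5}$$

*Few steps are needed.* Let $L=1+\ln(256R^2/\Delta^2)$, and note that $\Delta\le R$. From $\varphi(\tau)\le\tau$ we get $a_0\le16R^2/(n\Delta^2)$, so $\|A\|\le16R^2/\Delta^2$.

Since $\chi(\lambda)\le\lambda$, we have $\ell_i\le a_i$. A weight is therefore decreased only when $a_i>b_i\ge k'/(16n)$. It follows that $u_0-u_i\le L$ throughout.

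Together with $\Gamma(\lambda)\le2\chi(\lambda)(1+\ln_+\lambda)$, these bounds give $G\le2LN$. By (5), each step multiplies $G$ by at most $1-\eta/(4L)$.

Initially $G\le2Ln$. By (5) and $G\ge0$, a step is possible only while $G\ge\eta/4$. So each value of $\Delta$ needs $O((L/\eta)\log(Ln/\eta))=O(\log^3(nR/\Delta))$ steps. At most $1+\log_2(R/\Delta)$ values are tried, which gives the stated count. ∎

**Proof 5 (Theorem 2).** *(a)* The bound $\mathrm{OPT}_k$ holds by definition. For the other bound, let $\Pi$ attain $\rho_m$, and write $\Pi=VV^\top$ where $V$ has orthogonal columns.

Let $f=V\xi/2$, where the coordinates of $\xi$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $\|f\|\le R/2$ and $|f_i|\le1/2$. This density has variance $v=1/3-2/\pi^2$, fourth moment $1/5-4/\pi^2+24/\pi^4<3v^2$, and Fisher information $\pi^2$.

The Fisher information of the sample about $\xi$ is at most $\frac m3V^\top\Sigma V\preceq I/3$. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error matrix of any estimator from below by the inverse of the prior information plus the expected sample information. So every estimator of $\langle c,\xi\rangle$ has mean squared error at least

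$$\|c\|^2/(\pi^2+1/3)\ge0.74\,v\|c\|^2.$$

Put $s_i^2=\mathbb Ef_i^2=v\,\psi_i^\top\Pi\psi_i/4$. The posterior mean of $f_i$ then has second moment at most $0.26s_i^2$. Thus $\mathbb E[\hat h_if_i]\le0.51s_i$ for every learner.

Since $\mathbb Ef_i^4\le3s_i^4$, Hölder's inequality gives $\mathbb E|f_i|\ge s_i/\sqrt3$. Consequently,

$$\mathbb E(-\hat h_if_i)_+=\tfrac12\big(\mathbb E|f_i|-\mathbb E[\hat h_if_i]\big)\ge0.03\,s_i\ge\tfrac1{200}\sqrt{\psi_i^\top\Pi\psi_i}.$$

Averaging over $i$ proves (a).

*(b)* Let $z$ be the sample mean of $y\psi_i$. Its expectation is $\Sigma f$ and its covariance is at most $\Sigma/m$. For positive weights $w_i$ of mean 1, put $W=\frac1n\sum_i\psi_i\psi_i^\top/w_i$. A linear estimator $\hat f=Hz$ satisfies

$$\mathbb E\,\frac1n\sum_i\frac{(\hat f_i-f_i)^2}{w_i}\le\operatorname{tr}\big(WJ(H,ff^\top)\big),$$

where $J(H,\Pi)=(H\Sigma-I)\Pi(H\Sigma-I)^\top+H\Sigma H^\top/m$.

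This trace is convex in $H$ and affine in $\Pi$. By the minimax theorem, we may exchange the infimum over $H$ with the maximum over $\Pi\succeq0$, $\operatorname{tr}\Pi\le R^2$.

For fixed $\Pi$, completing the square shows that $J(\cdot,\Pi)$ has a least value in the semidefinite order. Taking $H=0$ and $H=\Sigma^{-1}$ shows that this value lies below both $\Pi$ and $(m\Sigma)^{-1}$, so it belongs to $\mathcal C$. The best worst-case weighted error is thus at most $\max_{\Pi\in\mathcal C}\operatorname{tr}(W\Pi)$.

A second use of the minimax theorem, followed by Cauchy–Schwarz, gives

$$\inf_w\max_{\Pi\in\mathcal C}\operatorname{tr}(W\Pi)=\max_{\Pi\in\mathcal C}\inf_w\frac1n\sum_i\frac{\psi_i^\top\Pi\psi_i}{w_i}=\rho_m^2.$$

Choose $w$ and $H$ whose worst-case weighted error is at most $2\rho_m^2$.

Take $Q$, $\Delta$ and $\tau$ from Theorem 1, or $Q=I$ and $\Delta=\tau_i=0$ if $r\le k'$. Put $\omega_i=\tau_i+\rho_mw_i$ and $|e|_\omega^2=\frac1n\sum_ie_i^2/\omega_i$. Let $\hat g$ be the projection of $\hat f$ onto the range of $Q$ in this norm. By Pythagoras' theorem and (2),

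$$\mathbb E|f-\hat g|_\omega^2\le|f-Qf|_\omega^2+\mathbb E|f-\hat f|_\omega^2\le2\Delta+2\rho_m.$$

The mean of the $\omega_i$ is at most $\Delta+\rho_m$. For $\hat h_i=\operatorname{sign}(\hat g_i)$, Cauchy–Schwarz now gives

$$\mathbb E\operatorname{err}(\hat h,f)\le\mathbb E\,\frac1n\sum_i|f_i-\hat g_i|\le\sqrt2\,(\Delta+\rho_m).$$

Since $\Delta\le1920\cdot\mathrm{OPT}_k$, this proves (b). ∎
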